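# The optimal cost of computing gradients from noisy evaluations, in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependencies among the inputs of a model single out directions of variation, and hence a norm in which smoothness and errors should be measured. For every norm on $\mathbb R^d$ and every smoothness $\alpha\ge2$, we determine the number of noisy evaluations needed to compute a gradient accurately, up to factors depending only on $\alpha$. The minimax mean squared error is of order $(\Gamma^2/N)^{(\alpha-1)/\alpha}$, where $\Gamma$ is the value of an explicit optimal design problem. It is attained by independent Gaussian perturbations after one linear transformation. Their bias is dimension-free, although their norm can exceed the bandwidth by a factor $\sqrt d$. The lower bound covers all adaptive procedures. The cost $\Gamma^2$ ranges from $d\log d$ to $d^2$, so it is never linear in $d$. The formula fails for every $\alpha\in(1,2)$.

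*Keywords:* Dependent variables, Gradients, High-dimensional models, Minimax rates, Optimal designs

## 1. Introduction

When the inputs of a model are not independent, some joint variations are more natural than others. A dependency model attaches a direction $J^{(j)}$ to each input, and these directions define the tensor metric $G=J^TJ$ and the dependent gradient $G^{-1}\nabla f$ ([2]). Proportions vary by transfers between two components, and matrices by rank-one updates. The symmetric convex hull of such directions is the unit ball of a norm, often far from Euclidean.

Lamboni [1] estimates dependent gradients by combining Richardson extrapolation with independent symmetric perturbations. He obtains a dimension-free bias by shrinking the perturbations, and a mean squared error (MSE) of order $d^2/N$. He then asks whether more extrapolation nodes can give optimal rates that are dimension-free or linear in $d$, and whether transforming the input space can save evaluations.

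With exact evaluations, shrinking is free and $d+1$ values give the gradient to any accuracy. We therefore study these questions with noisy evaluations, as in [3, 4]. For Euclidean smoothness, the rate $(d^2/N)^{(\alpha-1)/\alpha}$ was obtained for strongly convex optimization in [5] and shown to be optimal in [6, 7]. Minimax bounds for gradients in particular classes appear in [8, 9], and non-Euclidean perturbations for convex Lipschitz problems in [10]. To our knowledge, the optimal rate for a general norm has not been identified.

In this paper, we prove that

- a linear transformation of independent Gaussian variables gives, in any norm, a dimension-free bias together with the stochastic error of an optimal design for linear models;
- the resulting estimator, which is non-adaptive and linear in the data, is minimax optimal for each norm and each $\alpha\ge2$, with no logarithmic loss;
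- the dimension factor does not depend on $\alpha$ and lies between $d\log d$ and $d^2$, both ends being attained;
- the condition $\alpha\ge2$ cannot be weakened.

Section 2 fixes the setting and Section 3 states the main results. Section 4 computes the dimension factor for usual norms, Section 5 gives two applications, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $B$ and dual norm $\|v\|_*=\max_{u\in B}\langle v,u\rangle$. The norm of a $j$-linear form is its maximum on $B^j$. We write $|\cdot|$ for the Euclidean norm and $W$ for a standard Gaussian vector. The constants in $\lesssim$ and $\asymp$ depend only on $\alpha$.

For $\alpha>1$, put $k=\lceil\alpha\rceil-1$. The class $\mathcal H_\alpha(M)$ consists of the functions $f\in C^k(\mathbb R^d)$ such that
$$\|D^kf(y)-D^kf(y')\|\le M\|y-y'\|^{\alpha-k}\qquad\text{for all }y,y'.$$
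Their Taylor remainders of order $k$ are at most $M\|y-y'\|^\alpha$, which is the form of condition used in [1]. Conversely, that remainder bound implies $f\in\mathcal H_\alpha(2^{k+1}(k+1)^\alpha M)$. To see this, apply a $k$-th mixed difference, with steps of length $\|y-y'\|$, to the difference of the Taylor polynomials at $y$ and $y'$.

A procedure chooses $y_1,\dots,y_N\in\mathbb R^d$, possibly adaptively and at random. It observes $f(y_t)+\xi_t$, with independent errors $\xi_t\sim\mathcal N(0,\sigma^2)$, and returns $\hat g$. For a point $x$, reals $M,\sigma>0$ and $M_1\in(0,\infty]$, define
$$\mathcal R_N=\inf_{\text{procedures}}\ \sup_{f\in\mathcal H_\alpha(M),\ \|\nabla f(x)\|_*\le M_1}\mathbb E\|\hat g-\nabla f(x)\|_*^2 .$$

This setting includes dependent gradients. If $G$ is invertible and $e=G^{-1}\hat g-G^{-1}\nabla f(x)$, then $\|\hat g-\nabla f(x)\|_*=\max_{u\in B}u^TGe$. The choice $\|u\|=|G^{1/2}u|$ gives the length of $e$ in the tensor metric, and $\|u\|=|Gu|$ gives $|e|$.

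Finally, let
$$\mathcal S=\operatorname{conv}\{zz^T:z\in B\},\qquad \Gamma(\Sigma)=\mathbb E\|\Sigma^{-1/2}W\|_*,\qquad \Gamma=\min_{\Sigma\in\mathcal S,\ \Sigma\succ0}\Gamma(\Sigma).\tag{1}$$
The minimum exists because $\mathcal S$ is compact and $\Gamma(\Sigma)\to\infty$ as $\Sigma$ becomes singular. Both $\Gamma$ and $\mathcal R_N$ are invariant under linear changes of coordinates. Design criteria of this kind are used for linear models in [13].

We use symmetrization, the contraction principle and Sudakov's inequality as given in [14]. We also use the following consequence of the Gaussian Poincaré inequality, valid for every norm $\mathsf N$:
$$\mathbb E\,\mathsf N(W)^2\le3\,(\mathbb E\,\mathsf N(W))^2.\tag{2}$$

## 3. Main results

### 3.1. Stochastic expressions of the gradient

For each $\alpha$, fix $L=k+1$ distinct nodes $\beta_\ell$. As in [1], let the weights $C_\ell$ solve the Vandermonde system
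$$\sum_{\ell=1}^LC_\ell\beta_\ell^r=\delta_{1,r},\qquad r=0,\dots,k.\tag{3}$$
For $\alpha=2$, take $\beta_\ell=\pm1$ and $C_\ell=\pm1/2$. Given a bandwidth $h>0$, put
$$\rho(v)=\frac1h\sum_{\ell=1}^LC_\ell f(x+\beta_\ell hv)-\langle\nabla f(x),v\rangle .$$

**Theorem 1.** *Let $\alpha\ge2$ and $f\in\mathcal H_\alpha(M)$. Let $\Sigma\in\mathcal S$ be invertible and $V=\Sigma^{1/2}W$. Then*
$$\Big\|\nabla f(x)-\sum_{\ell=1}^LC_\ell\,\mathbb E\Big[f(x+\beta_\ell hV)\frac{\Sigma^{-1}V}{h}\Big]\Big\|_*\lesssim Mh^{\alpha-1}\quad\text{and}\quad\|\rho(V)\|_{L^4}\lesssim Mh^{\alpha-1}.$$

*Proof.* See Appendix A. □

For the $\ell_1$ norm and $\Sigma=I/d$, the norm of $V$ is of order $\sqrt d$. Theorem 1 says that smooth functions respond to $V$ as if its norm were of order one.

**Remark 1.** The mechanism is simplest for $\alpha=2$. The vector $V$ is a limit of sums of $n$ independent centered steps of norm at most $n^{-1/2}$. Hence $y\mapsto\mathbb Ef(y+hV)-f(y)$ is bounded by $Mh^2/2$ everywhere. Its gradient is $2M$-Lipschitz, so Landau's inequality on each line bounds the bias by $\sqrt2Mh$.

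### 3.2. Links to other works

The usual analysis of randomized smoothing bounds the bias by a multiple of $Mh^{\alpha-1}\mathbb E\|V\|^{\alpha-1}$. After optimizing $h$, this puts $\Gamma(\Sigma)\,\mathbb E\|V\|$ in place of $\Gamma(\Sigma)$ in the rate. By (2),
$$d=\mathbb E\langle V,\Sigma^{-1}V\rangle\le3\,\Gamma(\Sigma)\,\mathbb E\|V\|.$$
That analysis therefore never gives a dimension factor below the order $d^2$. It suffices in the Euclidean case, for which we claim no novelty (see [5, 6, 7]).

Coordinate differences have a different defect. Take the $\ell_{4/3}$ norm, $\alpha=2$ and $f(y)=\frac12\sum_jy_j|y_j|$. Central differences at $0$ have bias $hd^{1/4}/2$ in the dual norm, and again lead to the factor $d^2$. The optimal factor for this norm is $d^{3/2}$, as shown below.

### 3.3. Computation of the gradient

Let $V_1,\dots,V_n$ be independent copies of $V$. Let $Y_{i\ell}$ be the noisy evaluation at $x+\beta_\ell hV_i$, and put $\eta_i=h^{-1}\sum_\ell C_\ell Y_{i\ell}$. Given an initial guess $g_0$, define
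$$\hat g=g_0+\frac1n\sum_{i=1}^n\big(\eta_i-\langle g_0,V_i\rangle\big)\Sigma^{-1}V_i .\tag{4}$$
For $g_0=0$, this is the estimator of [1] with Gaussian perturbations, applied after the change of variables $\Sigma^{1/2}$.

**Theorem 2.** *Under the assumptions of Theorem 1, for any fixed $g_0$,*
$$\big(\mathbb E\|\hat g-\nabla f(x)\|_*^2\big)^{1/2}\lesssim Mh^{\alpha-1}+\frac{\Gamma(\Sigma)}{\sqrt n}\Big(\frac\sigma h+Mh^{\alpha-1}+|\Sigma^{1/2}(\nabla f(x)-g_0)|\Big).$$
*The term involving $g_0$ can be omitted if $g_0$ is the least squares coefficient of $\eta$ on $V$, computed from $2d+8$ further independent pairs.*

*Proof.* See Appendix B. □

Our main result is that this estimator is optimal for every norm.

**Theorem 3.** *For each $\alpha\ge2$ there is a constant $A_\alpha$ such that, for every $d$, every norm on $\mathbb R^d$ and every $N\ge A_\alpha\Gamma^2$,*
$$\mathcal R_N\asymp\min\Big\{M_1^2,\ M^{2/\alpha}\Big(\frac{\sigma^2\Gamma^2}{N}\Big)^{\frac{\alpha-1}{\alpha}}\Big\}.\tag{5}$$
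*If $M_1\le M^{1/\alpha}\sigma^{1-1/\alpha}$, then (5) holds for all $N\ge1$. The lower bound holds for all $N$, all $M_1$ and all $\alpha>1$.*

*Proof.* The estimator $0$ has MSE at most $M_1^2$. This settles the upper bound when $N<A_\alpha\Gamma^2$ and $M_1\le M^{1/\alpha}\sigma^{1-1/\alpha}$.

Now let $N\ge A_\alpha\Gamma^2$. Proposition 2 below gives $\Gamma^2\gtrsim d$. For $A_\alpha$ large enough, $n=\lfloor N/L\rfloor-2d-8$ is therefore at least $\max\{N/(2L),\Gamma^2\}$. Apply Theorem 2 with the least squares guess, a minimizer $\Sigma$ of (1), and $h^\alpha=\sigma\Gamma/(M\sqrt N)$.

The lower bound is proved in Appendix C. □

**Corollary 1.** *Let $\alpha\ge2$, $M_1=\infty$ and $0<\varepsilon\le M^{1/\alpha}\sigma^{1-1/\alpha}$. The least number of evaluations giving an MSE at most $\varepsilon^2$ is*
$$N(\varepsilon)\asymp\Gamma^2\,\sigma^2M^{2/(\alpha-1)}\varepsilon^{-2\alpha/(\alpha-1)}.$$

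*Proof.* The right side is at least $\Gamma^2$, so it suffices to invert (5). □

Thus additional nodes improve the exponent of $\varepsilon$ but leave the dimension factor unchanged. The next result shows that the 2-smooth class of [1] is exactly where (5) starts to hold.

**Proposition 1.** *Let $1<\alpha<2$ and $M_1=\infty$, and take the $\ell_\alpha$ norm. Then $\Gamma^2\asymp d^{3-2/\alpha}$, whereas*
$$\mathcal R_N\ge\tfrac1{64}M^{2/\alpha}(\sigma^2d^2/N)^{(\alpha-1)/\alpha}.$$

*Proof.* See Appendix D. □

## 4. Computations of the dimension factor

**Proposition 2.** *Every norm satisfies $c\,d\log(d+1)\le\Gamma^2\le d^2$, where $c>0$ is an absolute constant.*

*Suppose that the norm is invariant under a group of orthogonal matrices acting irreducibly, and let $b=\max_{z\in B}|z|$. Then $\Sigma=b^2I/d$ is optimal, and*
$$\Gamma^2=d\,\big(\mathbb E\|W\|_*/b\big)^2.\tag{6}$$

*Proof.* See Appendix E. □

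The second factor in (6) is the Dvoretzky dimension of the dual norm. Standard estimates of $\mathbb E\|W\|_*$ give Table 1, where $1/p+1/q=1$.

| Norm on the inputs | Order of $\Gamma^2$ |
|---|---|
| $\ell_1$ | $d\log(d+1)$ |
| $\ell_p$, $1<p\le2$ | $d^{3-2/p}\min\{q,\log(d+1)\}$ |
| $\ell_p$, $2\le p\le\infty$ | $d^2$ |
| Sum of Euclidean norms over disjoint groups of size $s$ | $d(s+\log d)$ |
| Nuclear norm on $m\times m$ matrices, $d=m^2$ | $d^{3/2}$ |

Table 1: The dimension factor in Theorem 3.

## 5. Applications

### 5.1. Correlated Gaussian inputs

For Gaussian inputs with equal variances, the dependent Jacobian $J$ is the correlation matrix ([1, Section 5.2]). Assume that it is invertible.

If smoothness and errors are measured in the tensor metric $G=J^TJ$, then $B$ is an ellipsoid and $\Gamma^2\asymp d^2$. No choice of nodes, weights or transformation can lower this factor.

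Suppose instead that all second-order dependent partial derivatives $D^2f[J^{(i)},J^{(j)}]$ are bounded by $M$. The relevant norm is then $\|J^{-1}u\|_1$, and the loss is the largest error among the $d$ dependent partial derivatives. Here $\Gamma^2\asymp d\log(d+1)$, and $V=JW/\sqrt d$ is an optimal perturbation.

### 5.2. Derivative-free descent

**Corollary 2.** *Let $f\in\mathcal H_2(M)$ and $f(x_0)-\inf f\le\Delta$, with $\Delta>0$. A point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_*^2\le18\varepsilon^2$ can be found using*
$$N\lesssim\Gamma^2\,(1+M\Delta\varepsilon^{-2})(1+\sigma^2M^2\varepsilon^{-4})$$
*noisy evaluations.*

*Proof.* At $x_t$, use Theorem 3 to compute $\hat g_t$ whose error $e_t=\|\hat g_t-\nabla f(x_t)\|_*$ satisfies $\mathbb Ee_t^2\le\varepsilon^2$. Choose $z_t\in B$ with $\langle\hat g_t,z_t\rangle=\|\hat g_t\|_*$, and set $x_{t+1}=x_t-\|\hat g_t\|_*z_t/M$. Smoothness gives
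$$f(x_{t+1})\le f(x_t)-\frac{\|\hat g_t\|_*^2}{4M}+\frac{e_t^2}M.$$
Over $\lceil M\Delta/\varepsilon^2\rceil$ steps, the average of $\mathbb E\|\hat g_t\|_*^2$ is thus at most $8\varepsilon^2$. Return one of these iterates uniformly at random. □

## 6. Conclusion

For $\alpha\ge2$, the geometry of the inputs affects the cost of a gradient only through $\Gamma$. The transformation of the space suggested in [1] exists and is optimal: it is the square root of an optimal design covariance. Under noise, the dimension factor can be as small as $d\log d$, and no smaller.

We have not determined the rate for $1<\alpha<2$, nor for $N<A_\alpha\Gamma^2$ when $M_1$ is large. The loss is dual to the smoothness norm throughout. As in [1], the function may be evaluated anywhere, so inequality constraints on the evaluation points are not covered.

## Appendix A. Proof of Theorem 1

Call $R\in\mathcal H_\alpha(M)$ *flat* if $D^jR(0)=0$ for $0\le j\le k$. Then $\|D^jR(y)\|\le M\|y\|^{\alpha-j}$ for these $j$. This growth bound justifies the differentiations under expectations below.

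Let $R(y)$ be the Taylor remainder of $f(x+y)$. By (3), $\rho(v)=h^{-1}\sum_\ell C_\ell R(\beta_\ell hv)$. Hence $\rho$ is flat, with constant $Mh^{\alpha-1}\sum_\ell|C_\ell||\beta_\ell|^\alpha$. Gaussian integration by parts shows that the bias is $\mathbb E[\rho(V)\Sigma^{-1}V]=\mathbb E\nabla\rho(V)$. It therefore suffices to prove, for every flat $R\in\mathcal H_\alpha(1)$, that
$$\|\mathbb E\nabla R(V)\|_*\lesssim1,\qquad\|R(V)\|_{L^4}\lesssim1.\tag{7}$$
Since $\Sigma\in\mathcal S$, there is a symmetric random vector $Z$ with values in $B$ and covariance $\Sigma$.

**Step 1: $|\mathbb ER(u+V)|\lesssim1$ for all $u\in B$ and $\Sigma\in\mathcal S$.**

Let $S_n=n^{-1/2}(Z_1+\dots+Z_n)$, with independent copies $Z_i$ of $Z$. Each moment of $S_n$ is bounded uniformly in $n$. The central limit theorem thus gives $\mathbb ER(u+S_n)\to\mathbb ER(u+V)$.

If $\alpha=2$, then $|\mathbb ER(y+Z/\sqrt n)-R(y)|\le1/n$ for every $y$. Adding the $n$ steps gives $|\mathbb ER(u+S_n)|\le2$.

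If $2<\alpha\le4$, we use Lindeberg replacement and doubling, as in Zolotarev's theory of ideal metrics ([15]). The vector $Z'=(Z_1+Z_2)/\sqrt2$ has norm at most $\sqrt2$ and the same moments as $Z$ up to order three. Since $k\le3$, Taylor expansion at $y$ gives
$$|\mathbb ER(y+Z/\sqrt n)-\mathbb ER(y+Z'/\sqrt n)|\le5n^{-\alpha/2}.$$
Replacing the $n$ summands one at a time yields
$$|\mathbb ER(u+S_{2n})-\mathbb ER(u+S_n)|\le5n^{1-\alpha/2}.$$
These bounds are summable over $n=1,2,4,\dots$, and $|\mathbb ER(u+S_1)|\le2^\alpha$.

If $\alpha>4$, put $\widetilde R(y)=\operatorname{tr}(\Sigma\nabla^2R(y))=\mathbb E\,D^2R(y)[Z,Z]$. This function is flat in $\mathcal H_{\alpha-2}(1)$, and the heat equation gives
$$\mathbb ER(u+V)=R(u)+\frac12\int_0^1\mathbb E\widetilde R(u+\sqrt tV)\,dt .$$
Since $t\Sigma\in\mathcal S$, the claim follows by induction on $\lceil\alpha/2\rceil$.

**Step 2: $\|\mathbb ED^jR(V)\|\lesssim1$ for $0\le j\le k$.**

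The function $u\mapsto\mathbb ER(u+V)$ belongs to $\mathcal H_\alpha(1)$. By Step 1, its Taylor polynomial $P$ at $0$ satisfies $|P|\lesssim1$ on $B$. For $u\in B$, the polynomial $t\mapsto P(tu)$ has degree at most $k$ and is bounded on $[-1,1]$, so its coefficients are $\lesssim1$. Thus $|\mathbb ED^jR(V)[u,\dots,u]|\lesssim1$, and polarization gives the claim. The case $j=1$ is the first bound in (7).

**Step 3: fourth moments.**

For a locally Lipschitz $F$ of polynomial growth, the Maurey–Pisier inequality ([16, Theorem 2.2]) gives
$$\|F(V)-\mathbb EF(V)\|_{L^4}\le\tfrac\pi2\|\langle\nabla F(V),V'\rangle\|_{L^4},$$
where $V'$ is an independent copy of $V$. For a fixed vector $a$, we have $\mathbb E\langle a,V'\rangle^4=3(\mathbb E\langle a,Z\rangle^2)^2\le3\,\mathbb E\langle a,Z\rangle^4$. Hence
$$\|F(V)-\mathbb EF(V)\|_{L^4}\le3\sup_{z\in B}\|\langle\nabla F(V),z\rangle\|_{L^4}.\tag{8}$$
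Put $m_j=\sup_{u_1,\dots,u_j\in B}\|D^jR(V)[u_1,\dots,u_j]\|_{L^4}$. Step 2 and (8) give $m_j\lesssim1+m_{j+1}$ for $j<k$.

For $j=k$, the function $F=D^kR[u_1,\dots,u_k]$ satisfies $|F(y)-F(y')|\le1+\|y-y'\|$. Therefore $F_0(y)=\inf_{y'}\{F(y')+\|y-y'\|\}$ is 1-Lipschitz, and $F-1\le F_0\le F$. Applying (8) to $F_0$ gives $\|F(V)-\mathbb EF(V)\|_{L^4}\le4$. With Step 2, this shows $m_k\lesssim1$, and hence $m_0\lesssim1$. □

## Appendix B. Proof of Theorem 2

The following lemma is a Gaussian case of Mendelson's multiplier inequality ([17]). We give a direct proof.

**Lemma 1.** *Let $(\zeta_i,W_i)$ be independent copies of $(\zeta,W)$, where the real variable $\zeta$ may depend on $W$. For every norm $\mathsf N$,*
$$\Big\|\mathsf N\Big(\sum_{i=1}^n(\zeta_iW_i-\mathbb E\zeta W)\Big)\Big\|_{L^2}\lesssim\sqrt n\,\|\zeta\|_{L^4}\,\mathbb E\,\mathsf N(W).$$

*Proof.* Assume $\|\zeta\|_{L^4}=1$. Let $K$ be the least integer $j\ge0$ with $|\zeta|\le2^j$, so that $p_j=\mathbb P(K=j)\le16^{1-j}$. By symmetrization and contraction, the left side is at most $2\|\mathsf N(\sum_i\epsilon_i2^{K_i}W_i)\|_{L^2}$, with independent random signs $\epsilon_i$.

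Given $K=j$, the law of $W$ has density at most $1/p_j$ relative to the standard Gaussian law. Talagrand's inequality ([18]) bounds the squared quadratic transport distance to that law by twice the relative entropy. We can therefore write $W=W'+U$, where $W'$ is standard Gaussian and independent of $K$, and
$$\mathbb E[\,|U|^2\mid K=j\,]\le2\log(1/p_j).$$

Given the $K_i$, the sum $\sum_i\epsilon_i2^{K_i}W_i'$ is Gaussian with covariance $(\sum_i4^{K_i})I$.

In $\sum_i\epsilon_i2^{K_i}U_i$, replace the signs by standard Gaussian variables, at the cost of a factor $\sqrt{\pi/2}$. The sum is then conditionally Gaussian, with covariance at most $(\sum_i4^{K_i}|U_i|^2)I$.

By (2), it remains to bound $\mathbb E[4^K(1+|U|^2)]$. Since $p\log(1/p)\le2p^{3/4}$, this expectation is at most $5\sum_j4^jp_j^{3/4}\le80$. □

Write $\theta=\nabla f(x)$ and $\eta_i=\langle\theta,V_i\rangle+e_i$. The variable $e_i$ is $\rho(V_i)$ plus independent centered Gaussian noise, so Theorem 1 gives $\|e_i\|_{L^4}\lesssim Mh^{\alpha-1}+\sigma/h$. The bias of (4) is also bounded by Theorem 1. For the centered part, apply Lemma 1 with $\zeta_i=\langle\theta-g_0,V_i\rangle+e_i$ and $\mathsf N(w)=\|\Sigma^{-1/2}w\|_*$. This proves the first assertion.

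For the second, let $\mathbf W$ be the $n_0\times d$ standard Gaussian matrix of the additional sample, where $n_0=2d+8$. Let $\mathbf e$ collect the corresponding $e_i$. Then $\Sigma^{1/2}(g_0-\theta)=\mathbf W^\dagger\mathbf e$. By [19, Proposition 10.4], with $p=n_0-d$,
$$\mathbb P\Big(\|\mathbf W^\dagger\|_{\rm op}\ge\frac{\mathrm e\sqrt{n_0}}{p+1}\,t\Big)\le t^{-p}\qquad(t\ge1).$$
Hence $\mathbb E\|\mathbf W^\dagger\|_{\rm op}^4\lesssim n_0^{-2}$. Since $\mathbb E|\mathbf e|^4\le n_0^2\|e_1\|_{L^4}^4$, the Cauchy–Schwarz inequality gives $\mathbb E|\Sigma^{1/2}(g_0-\theta)|^2\lesssim\|e_1\|_{L^4}^2$. Now apply the first assertion conditionally on $g_0$. □

## Appendix C. Proof of the lower bound in Theorem 3

We show that, under a suitable prior, the error of any procedure is as hard to distinguish from its translates as a Gaussian vector. This forces the error to be as large as that Gaussian vector.

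### C.1. A comparison with Gaussian vectors

We use the following form of Talagrand's growth theorem ([20, Theorems 2.9.1 and 2.10.1], with $r=16$).

> Let $T\subset\mathbb R^d$ be bounded, let $F$ be a nonnegative nondecreasing function of the subsets of $T$, and let $c_*>0$. Suppose that
> $$F\Big(\bigcup_{i\le m}H_i\Big)\ge c_*a\sqrt{\log m}+\min_{i\le m}F(H_i)\tag{9}$$
> whenever $m\ge4$, $a>0$, the points $t_i\in T$ satisfy $a\le|t_i-t_j|\le32a$ for $i\ne j$, and each nonempty $H_i\subset T$ lies within distance $a/8$ of $t_i$. Then $\mathbb E\sup_{t\in T}\langle W,t\rangle\lesssim F(T)/c_*+\operatorname{diam}T$.

Write $\mathrm{KL}(X\,\|\,X')$ for the relative entropy between the laws of $X$ and $X'$. We recall a statement of the following type from Pathak and Zhivotovskiy [21]. We claim no novelty for it and include a proof.

**Lemma 2.** *Let $X$ be integrable and $P\succ0$. Suppose that $\mathrm{KL}(X\,\|\,X+v)\le\frac12v^TPv$ for all $v$. Then, for every norm $\mathsf N$,*
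$$\mathbb E\,\mathsf N(X)\ge c_0\,\mathbb E\,\mathsf N(P^{-1/2}W),$$
*where $c_0\in(0,1]$ is an absolute constant.*

*Proof.* By a linear change of variables, assume $P=I$. Write $\mathsf N(w)=\sup_{t\in T}\langle w,t\rangle$ with $T$ symmetric.

For a Euclidean unit vector $u$, Pinsker's inequality shows that $X$ and $X+u$ are within $1/2$ in total variation. The events $|\langle X,u\rangle|<1/2$ and $|\langle X,u\rangle+1|<1/2$ are disjoint, so the first has probability at most $3/4$. Thus $\mathbb E|\langle X,u\rangle|\ge1/8$, and $\operatorname{diam}T\le16\,\mathbb E\,\mathsf N(X)$.

Put $X_0=X-\mathbb EX$ and $F(H)=\mathbb E\sup_{t\in H}\langle X_0,t\rangle$. Then $F$ is nonnegative and nondecreasing, and $F(T)\le2\,\mathbb E\,\mathsf N(X)$. It remains to verify (9).

Let $i$ be uniform on $\{1,\dots,m\}$ and independent of $X_0$. Put
$$Y=X_0+\lambda t_i,\qquad\lambda=a^{-1}\sqrt{(\log m)/2048}.$$
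Comparing with the law of $X_0+\lambda t_1$ shows that the mutual information of $i$ and $Y$ is at most $\lambda^2(32a)^2/2=\frac14\log m$. Given $Y$, draw an independent copy $j$ of $i$ from its conditional law. Fano's inequality gives $\mathbb P(i\ne j)\ge1/4$.

The vector $Y-\lambda t_j=X_0+\lambda(t_i-t_j)$ has the law of $X_0$. Restricting its supremum to $H_i$ gives
$$F\Big(\bigcup_lH_l\Big)\ge\min_lF(H_l)+\lambda\,\mathbb E\langle t_i-t_j,t_i\rangle-\frac{\lambda a}8\,\mathbb E|t_i-t_j|.$$
By exchangeability, $\mathbb E\langle t_i-t_j,t_i\rangle=\frac12\mathbb E|t_i-t_j|^2$. Also $a|t_i-t_j|\le|t_i-t_j|^2$. The last two terms therefore add up to at least $3\lambda a^2/32$. This is (9) with an absolute constant $c_*$. □

### C.2. The ellipsoid of an optimal design

Let $z(w)\in B$ be the gradient of $\|\cdot\|_*$ at $w$, which exists almost everywhere. Let $Q$ be the symmetric part of $\mathbb E[z(W)W^T]$. For every symmetric matrix $S$,
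$$\mathbb E\|SW\|_*\ge\mathbb E\langle z(W),SW\rangle=\operatorname{tr}(SQ),\qquad\operatorname{tr}Q=\mathbb E\|W\|_*.\tag{10}$$
Moreover $Q\succ0$. Indeed, write $W=W^\perp+su$ with $|u|=1$. Then $\langle z(W),u\rangle$ is a nondecreasing, nonconstant function of $s$, so its covariance with $s$ is positive.

Now change coordinates so that $\Sigma=I$ minimizes (1). Then $\operatorname{tr}Q=\Gamma$. For $u\in B$ and $0\le t<1$, the matrix $\Sigma_t=(1-t)I+tuu^T$ lies in $\mathcal S$. Minimality and dominated convergence give
$$0\le\frac d{dt}\Gamma(\Sigma_t)\Big|_{t=0}=\tfrac12(\Gamma-u^TQu).$$
Consequently,
$$q(y):=y^TQy/\Gamma\le\|y\|^2\qquad\text{for all }y.\tag{11}$$

### C.3. The hard functions

Take $x=0$. Put $b_j=(1+\sqrt j)^j$ and
$$\varepsilon=\min\Big\{M_1,\ \frac{M^{1/\alpha}}{2b_{k+1}}\Big(\frac{\sigma\Gamma}{\sqrt N}\Big)^{1-1/\alpha}\Big\},\qquad h=\frac{\sigma\Gamma}{\varepsilon\sqrt N}.$$
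For $\theta\in\mathbb R^d$, define
$$f_\theta(y)=\varepsilon h\,\sin\Big(\frac{\langle\theta,y\rangle}{\varepsilon h}\Big)\,\mathrm e^{-q(y)/(2h^2)},$$
so that $\nabla f_\theta(0)=\theta$. A radial cutoff is also used in [6, 7]. The sine is needed here because the ellipsoid $\{q\le1\}$ can be much larger than $B$.

With $U\sim\mathcal N(0,Q/\Gamma)$, we have
$$f_\theta(y)=\varepsilon h\,\mathbb E\sin\big(\langle\theta/\varepsilon+U,y\rangle/h\big).$$
By (11), $\|\langle U,u\rangle\|_{L^j}\le\sqrt j$ for $u\in B$. If $\|\theta\|_*\le\varepsilon$, Hölder's inequality thus gives $\|D^jf_\theta\|\le b_j\varepsilon h^{1-j}$. Using $j=k$ and $j=k+1$, we obtain
$$\|D^kf_\theta(y)-D^kf_\theta(y')\|\le2b_{k+1}\varepsilon h^{1-\alpha}\|y-y'\|^{\alpha-k}\le M\|y-y'\|^{\alpha-k}.$$
Hence $f_\theta$ is admissible whenever $\|\theta\|_*\le\varepsilon$.

### C.4. The error of an arbitrary procedure

Replace the output $\hat g$ by $0$ whenever $\|\hat g\|_*>2\varepsilon$. This does not increase the error when $\|\theta\|_*\le\varepsilon$. Put $\kappa=36/c_0$ and $\tau=\varepsilon/(\kappa\Gamma)$. Draw $\theta\sim\mathcal N(0,\tau^2I)$ and run the procedure on $f_\theta$. Let $\mathcal T$ be its transcript, including its internal randomness, and put $X=\theta-\hat g$.

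For each fixed $v$, the chain rule for relative entropy gives
$$\mathrm{KL}\big((\theta,\mathcal T)\,\|\,(\theta+v,\mathcal T)\big)=\frac{|v|^2}{2\tau^2}+\frac1{2\sigma^2}\,\mathbb E\sum_{t=1}^N\big(f_\theta(y_t)-f_{\theta-v}(y_t)\big)^2 .$$
The expectation is under the original joint law. Since the sine is 1-Lipschitz, the right side is at most $\frac12v^TPv$, where
$$P=\tau^{-2}(I+A),\qquad A=\frac{\tau^2}{\sigma^2}\,\mathbb E\sum_{t=1}^N\mathrm e^{-q(y_t)/h^2}y_ty_t^T .$$
The matrix $A$ is deterministic and does not depend on $v$. It is finite because $Q\succ0$. Since $s\,\mathrm e^{-s}\le1$,
$$\operatorname{tr}(AQ)\le\tau^2\Gamma Nh^2/\sigma^2=\Gamma/\kappa^2\le\Gamma .$$
By data processing, $X$ satisfies the hypothesis of Lemma 2. Using (10) and $(I+A)^{-1/2}\succeq I-A/2$, we get
$$\mathbb E\|X\|_*\ge c_0\tau\operatorname{tr}\big((I+A)^{-1/2}Q\big)\ge\frac{c_0\tau\Gamma}2=\frac{c_0\varepsilon}{2\kappa}.$$

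On the event $\|\theta\|_*>\varepsilon$, we have $\|X\|_*\le3\|\theta\|_*^2/\varepsilon$. By (2), this event contributes at most $9\varepsilon/\kappa^2=c_0\varepsilon/(4\kappa)$ to the expectation. Some $\theta$ with $\|\theta\|_*\le\varepsilon$ therefore has expected error at least $c_0\varepsilon/(4\kappa)$. Jensen's inequality gives $\mathcal R_N\gtrsim\varepsilon^2$. □

## Appendix D. Proof of Proposition 1

The order of $\Gamma$ follows from (6). Take $x=0$, and define $a$ by $Ma^\alpha=\sigma/\sqrt N$. For $\omega\in\{-1,1\}^d$, put
$$f_\omega(y)=\frac M2a^\alpha\sum_{j=1}^d\omega_j\sin(y_j/a).$$
Since $|\cos s-\cos t|\le2|s-t|^{\alpha-1}$, we have $|\partial_jf_\omega(y)-\partial_jf_\omega(y')|\le M|y_j-y_j'|^{\alpha-1}$. The dual exponent is $\alpha/(\alpha-1)$, so $f_\omega\in\mathcal H_\alpha(M)$.

Changing one sign changes $f_\omega$ by at most $\sigma/\sqrt N$. The two transcripts then have relative entropy at most $1/2$, and total variation distance at most $1/2$. For uniform $\omega$, the sign of $\hat g_j$ therefore differs from $\omega_j$ with probability at least $1/4$. It follows that
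$$\mathbb E\|\hat g-\nabla f_\omega(0)\|_*\ge d^{-1/\alpha}\,\mathbb E\|\hat g-\nabla f_\omega(0)\|_1\ge\tfrac18d^{1-1/\alpha}Ma^{\alpha-1}.$$
Substituting $a$ and squaring gives the claim. □

## Appendix E. Proof of Proposition 2

The Kiefer–Wolfowitz theorem ([12]) provides $\Sigma\in\mathcal S$ with $z^T\Sigma^{-1}z\le d$ for all $z\in B$. Then $\|\Sigma^{-1/2}W\|_*\le\sqrt d\,|W|$, so $\Gamma\le d$.

For the lower bound, choose coordinates in which $I$ is optimal, and write $I=\mathbb EZZ^T$ with $Z\in B$. The mean squared distance from $Z$ to a subspace of dimension $j$ is $d-j$. As in the Dvoretzky–Rogers lemma, we can thus choose $\lceil d/2\rceil$ points of $B$, each at distance at least $\sqrt{d/2}$ from the span of its predecessors. Sudakov's inequality, applied to these points and $0$, gives $\Gamma\gtrsim\sqrt{d\log(d+1)}$.

Under the symmetry assumption, we work in the original coordinates. Every symmetric matrix commuting with the group is scalar. Averaging $zz^T$ over the closure of the group, for $z\in B$ with $|z|=b$, shows that $b^2I/d\in\mathcal S$. Likewise, the matrix in (10) is $Q=(\mathbb E\|W\|_*/d)\,I$. Every $\Sigma\in\mathcal S$ has $\operatorname{tr}\Sigma\le b^2$, so (10) and Jensen's inequality give
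$$\Gamma(\Sigma)\ge\frac{\mathbb E\|W\|_*}d\operatorname{tr}\Sigma^{-1/2}\ge\frac{\sqrt d}b\,\mathbb E\|W\|_* .$$
Equality holds at $\Sigma=b^2I/d$. For the Euclidean norm, this is the classical Gaussian smoothing of [11]. □
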